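# GI-Shapley: An Optimal Shapley Value Proxy for Size-Based Dataset Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dataset valuation when the utility of a coalition is a learning curve evaluated at the number of pooled data points. For $I$ dataset owners, the DU-Shapley proxy of Garrido-Lucero et al. uses $O(I^2)$ utility evaluations and is known to have bias $O(\ln I/I)$ per owner. We show that its worst-case bias is of exact order $1/I$, so that its total error over the owners does not vanish. We then introduce *graded interpolation Shapley* (GI-Shapley). Under the same regularity assumption and for comparable dataset sizes, $m$ evaluations shared by all owners give error $O(1/(mI))$ per owner and $O(m^{-3/2})$ in total, whatever the value of $I$. Both rates are optimal among deterministic adaptive methods for $m\le I/12$. Arbitrary sizes cost only factors logarithmic in the ratio of the largest to the smallest, and the results extend to every order of smoothness.

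## 1 Introduction

When several parties pool their data to train a model, they need a rule for dividing the gain. The Shapley value [13] is the usual choice, but it involves the utility of every coalition, and each utility costs a training run. The practical question is how many runs a given accuracy requires.

Garrido-Lucero, Heymann, Vono, Loiseau and Perchet [2] observed that, in several learning problems, the utility depends on a coalition only through its number of data points. Their proxy, DU-Shapley, replaces the size of a random coalition of $k$ owners by its mean. Their main theorem bounds the resulting bias by $O(\ln I/I)$, with a term that grows polynomially with the imbalance of the datasets. However, for a bounded increasing utility, the average Shapley value is itself $O(1/I)$. The bound therefore does not say that the gain is divided accurately.

**Contributions.** We determine the accuracy that can be achieved in the setting of that theorem.

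1. We sharpen the bias bound of DU-Shapley (Theorem 1). The factor $\ln I$ disappears and the dependence on imbalance becomes logarithmic. The remaining order $1/I$ is attained (Proposition 2).
2. We propose GI-Shapley (Definition 5) and bound its error for every profile of dataset sizes (Theorem 6, our main result). The number of evaluations it needs for a given total error is bounded independently of $I$.
3. We prove matching lower bounds, and show that the budget must grow logarithmically with the imbalance (Theorem 8).

The table compares worst-case errors under the assumption of [2], for sizes within a factor $2$ of each other.

| Method | Evaluations in all | Error per owner | Total error |
|---|---|---|---|
| DU-Shapley, bound of [2] | $O(I^2)$ | $O(\ln I/I)$ | $O(\ln I)$ |
| DU-Shapley, this paper | $O(I^2)$ | $\Theta(1/I)$ | $\Theta(1)$ |
| GI-Shapley | $m$ | $O\big(1/(m(m+I))\big)$ | $O\big(\sqrt{\min\{m,I\}}/m^{2}\big)$ |
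| Any deterministic method | $m\le I/12$ | $\Omega(1/(mI))$ | $\Omega(m^{-3/2})$ |

**Additional Related Work.** The closest follow-up to [2] is by Tamine et al. [14]. For utilities that are smooth functions of the normalized empirical distribution, they approximate the Shapley value within $O(1/I)$ and prove relative consistency of DU-Shapley under a non-degeneracy condition. Such utilities do not change when the data are duplicated, so they exclude strictly increasing learning curves. Liu et al. [5] approximate rescaled Data Shapley values at rate $I^{-1/2}$ by an Aumann–Shapley integral [1]. Both approximations have an error set by the number of players, whereas ours can be made arbitrarily small in a fixed game. The qualitative fact that many small players receive nearly proportional values is classical [1, 8].

Valuing a fitted surrogate of the utility was proposed in [11, 15]. Lee et al. [4] treat small and large coalitions separately to estimate group values. Our proofs use Owen's multilinear extension [10], the Littlewood–Paley decomposition, and the fooling-function method of information-based complexity [9].

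## 2 Problem Formulation and Main Concepts

We write $x\wedge y=\min\{x,y\}$. The letters $C,c$ denote positive constants that depend only on the smoothness order $r$ below and may change from line to line.

### 2.1 Model

There are $I\ge2$ players, and player $j$ holds $n_j\ge1$ data points. Put $n_S=\sum_{j\in S}n_j$ and

$$a=\min_j n_j,\qquad b=\max_j n_j,\qquad N=\sum_j n_j,\qquad \tau=b/a,\qquad L=1+\ln\tau .$$

In the *homogeneous use-case* of [2], the utility is $u(S)=w(n_S)$ for a function $w:\mathbb R_+\to\mathbb R$. The sizes are known. The curve $w$ is accessible only through evaluations, and the cost of a method is their number.

In the *non-parametric regression use-case* of [2], the utility is $u(S)=\sum_\beta\pi_\beta\, w_\beta(\sum_{j\in S}n_{j,\beta})$. Here $\pi_\beta$ is the probability of bin $\beta$, and $n_{j,\beta}\ge0$ counts the points of player $j$ in that bin.

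For an integer $r\ge2$, we consider the following assumption.

**H$_r$.** *The function $w$ is $C^r$ on $(0,\infty)$, and $\kappa_r(w):=\sup_{x>0}x^r|w^{(r)}(x)|<\infty$.*

The assumption of [2] is that $w$ is increasing and $C^2$ on $\mathbb R_+$, and that $x^2|w''(x)|$ has a finite limit at infinity. It implies H$_2$. Our upper bounds do not need monotonicity.

### 2.2 Shapley Value and DU-Shapley

For a function $f$, let $\varphi(f)\in\mathbb R^I$ be the Shapley value of the game $S\mapsto f(n_S)$:

$$\varphi_i(f)=\frac1I\sum_{k=0}^{I-1}\mathbb E\big[f(V_k+n_i)-f(V_k)\big],$$

where $V_k$ is the total size of a uniformly random set of $k$ players other than $i$. The *total error* of an estimate is its $\ell_1$ distance to $\varphi(w)$.

Let $\mu_{-i}$, $\sigma_{-i}^2$, $a_{-i}$ and $b_{-i}$ be the mean, variance, minimum and maximum of $(n_j)_{j\ne i}$. DU-Shapley is

$$\psi_i=\frac1I\sum_{k=0}^{I-1}\big[w(k\mu_{-i}+n_i)-w(k\mu_{-i})\big].$$

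Theorem 5 of [2] states that, for some constant $\kappa$,

$$|\varphi_i(w)-\psi_i|\le\frac{\kappa}{(I-1)\mu_{-i}^2}\Big(\sigma_{-i}^2\big(1+\ln(I-1)\big)+\zeta_{-i}\Big),\qquad \zeta_{-i}=\frac{R_{-i}^2\tau_{-i}^2}{4b_{-i}},\tag{1}$$

with $R_{-i}=\max_{j\ne i}|n_j-\mu_{-i}|$ and $\tau_{-i}=b_{-i}/a_{-i}$.

## 3 Graded Interpolation Shapley Value

Section 3.1 settles the order of the bias of DU-Shapley. Section 3.2 gives the two inequalities behind the new proxy, Section 3.3 defines it, and Section 3.4 states its guarantees. The proofs are in the appendix.

### 3.1 The Bias of DU-Shapley

If $\sigma_{-i}=0$, then $\psi_i$ is exact. Otherwise, the following holds.

**Theorem 1.** *Under H$_2$, for all sizes and every player $i$ with $\sigma_{-i}>0$,*

$$|\varphi_i(w)-\psi_i|\le \frac{C\kappa_2(w)}{I}\,\frac{\sigma_{-i}^2}{\mu_{-i}^2}\left[\ln\Big(I\wedge\Big(2+\frac{n_i^2}{\sigma_{-i}^2}\Big)\Big)+\ln\frac{\mu_{-i}}{a_{-i}}\right].$$

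For bounded $\tau$ this is $O(1/I)$. No better order is possible.

**Proposition 2.** *Let $w(x)=x/(1+x)$ and let $I\ge4$ be even. Give size $1$ to half of the players and size $2$ to the others. Then $\varphi_i(w)-\psi_i\ge1/(225I)$ for every $i$, while $\sum_i\varphi_i(w)<1$.*

The last logarithm in Theorem 1 is also needed. Take $w(x)=\ln(1+x)$, $I=3$ and sizes $(t^3,t^3,t^2)$. The bias of the first player is $\frac16\ln t+O(1)$ as $t\to\infty$.

On this example the right side of (1) stays bounded. So (1) needs a correction if $\kappa$ is to depend on $w$ alone. The exponential tail bound in its proof has $b_{-i}$ in place of $b_{-i}^2$, and restoring the square gives $\zeta_{-i}$ of order $R_{-i}^2\tau_{-i}^2$. Theorem 1 implies this corrected bound.

### 3.2 Insights behind GI-Shapley

The bias of DU-Shapley comes from approximating the law of $V_k$. But this law is determined by the sizes and costs no training. We therefore keep it exact and approximate $w$ by a surrogate $\tilde w$. The error is then $\varphi(w-\tilde w)$.

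Consider linear interpolation at $K$ points of an interval $[X/2,X]$, under H$_2$. The residual has height $O(K^{-2})$ and slope $O(1/(KX))$. Elementary bounds on its Shapley value give a total error of $O(K^{-1})$ or $O(\sqrt I K^{-2})$. The next inequality gives $O(K^{-3/2})$, with no condition on the players.

**Proposition 3.** *For every $I$, all sizes, and every Lipschitz function $f:\mathbb R\to\mathbb R$ that vanishes outside $[0,X]$,*

$$\|\varphi(f)\|_1\le C\sqrt{X\,\|f\|_\infty\,\|f'\|_\infty}.$$

Interpolating on every dyadic interval up to $N$ would still cost a factor $\ln I$. The second inequality shows that most of the curve need not be evaluated: a smooth residual that is flat at both ends has a small Shapley value, even if the residual itself is large. Let

$$\omega_X(x)=(1+|x|/X)^{-2}.$$

**Proposition 4.** *Let $b\le X\le N$. Suppose that $g\in C^r([0,N])$ satisfies $g^{(j)}(0)=g^{(j)}(N)=0$ for $0\le j<r$, and $|g^{(r)}|\le M(\omega_X+X/N)$. Then*

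$$\|\varphi(g)\|_1\le CMb^r\sqrt{X/b},\qquad \|\varphi(g)\|_\infty\le CMb^rX/N .$$

### 3.3 Definition of GI-Shapley

Fix an integer resolution $K\ge4r^2$ and set

$$T=N\wedge Kb,\qquad X_*=a\,(K\wedge I),\qquad \eta(x)=\frac xK\max\Big\{1,\Big(\frac{X_*}{x}\Big)^{1/(4r)}\Big\}.$$

Note that $X_*\le T\le\tau X_*$ and that $\eta$ is increasing. A *panel* with right end $x$ and step $d$ is the interval $[x-(r-1)d,x]$. Its *interpolant* is the polynomial of degree less than $r$ that agrees with $w$ at $x,x-d,\dots,x-(r-1)d$.

**Definition 5 (GI-Shapley).** The GI-Shapley value is $\hat\varphi=\varphi(\tilde w)$, where $\tilde w$ is built as follows.

1. Start at $x=T$. While $x>a$ and $\eta(x)\ge1$, lay a panel with right end $x$ and step $\lfloor\eta(x)\rfloor$, and move $x$ to its left end. On each panel, let $h$ be its interpolant.
2. Set $h=w$ at $0$ and at the remaining integers of $[a,x]$, if any.
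3. If $T=N$, set $\tilde w=h$.
4. If $T<N$, let $p$ be the interpolant of the first panel, whose step is $b$, and set $h=p$ on $[T,N]$. Let $q$ be the interpolant of one extra panel with right end $N$ and step $b$. Set $\tilde w=h+P$, where $P$ is the polynomial of degree less than $2r$ such that
$$P^{(j)}(0)=0,\qquad P^{(j)}(N)=(q-p)^{(j)}(N)\qquad(0\le j<r).$$

This defines $\tilde w$ at every coalition size, using only evaluations at integers of $[0,N]$. The rule is symmetric, linear in $w$ and non-adaptive. It also satisfies the efficiency axiom, because $\tilde w$ agrees with $w$ at $0$ and $N$.

The vector $\varphi(\tilde w)$ can be computed exactly by the generating-function method [6]. The coefficients of $\prod_j(1+yz^{n_j})$ count coalitions by cardinality and size, and take $O(I^2N)$ arithmetic operations to compute. Dividing out one factor takes $O(IN)$ operations per player. The total, $O(I^2N)$, is of the order of the number of data points in the training sets of DU-Shapley.

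### 3.4 Non-Asymptotic Guarantees

**Theorem 6.** *Assume H$_r$. For every $I\ge2$, all sizes and every $K\ge4r^2$, GI-Shapley uses at most $CKL$ evaluations of $w$, and*

$$\max_i|\varphi_i(w)-\hat\varphi_i|\le \frac{C\kappa_r(w)}{K^r}\Big(1\wedge\frac{Kb}{N}\Big),\qquad \sum_i|\varphi_i(w)-\hat\varphi_i|\le C\kappa_r(w)\,L\,\frac{\sqrt{K\wedge I}}{K^{r}}.$$

Since $b/N\le\tau/I$, the case $r=2$ gives the rates in the table. With $K$ of order $I$, the error per player is $O(I^{-2})$ for every size profile, at a cost of $O(IL)$ evaluations in all.

For non-parametric regression, we apply GI-Shapley in each bin to the players who have points there. The other players are null in that bin, so removing them changes no Shapley value. Bins with at most one such player are valued exactly. Linearity then gives the following.

**Corollary 7.** *Assume H$_r$ for each $w_\beta$. With at most $CKL_\beta$ evaluations of each $w_\beta$, the error per player and the total error are at most, respectively,*

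$$CK^{1-r}\sum_\beta\pi_\beta\,\kappa_r(w_\beta)\frac{b_\beta}{N_\beta}\qquad\text{and}\qquad CK^{1/2-r}\sum_\beta\pi_\beta\,\kappa_r(w_\beta)L_\beta .$$

*The sums run over non-empty bins, and $b_\beta,N_\beta,L_\beta$ are computed from the non-zero counts in bin $\beta$.*

In particular, a player may have no point in some bins, a case in which the corresponding bound of [2] is infinite.

We turn to lower bounds. An *$m$-evaluation method* is a deterministic algorithm that knows the sizes, evaluates $w$ at no more than $m$ adaptively chosen real points, and outputs a vector in $\mathbb R^I$. Let $\mathcal W_r(\kappa)$ be the set of increasing $C^\infty$ functions on $\mathbb R_+$ that are linear outside a compact set and have $\kappa_r(w)\le\kappa$. All of them satisfy the assumption of [2].

**Theorem 8.** *Let $m\ge1$ and $\kappa>0$. In each case below, there are sizes for which every $m$-evaluation method has the stated error on some $w\in\mathcal W_r(\kappa)$.*

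1. *For any $I\ge12m$, with $\tau\le2$: total error at least $c\kappa\, m^{1/2-r}$.*
2. *For any $I\ge12m$, with $\tau\le2$: error at least $c\kappa\, m^{1-r}/I$ on one player.*
3. *For $I=2^{m+2}-1$, with $\tau=18^{m+1}$: total error at least $c\kappa$.*

Thus, for $\tau\le2$ and small $\varepsilon/\kappa$, reaching total error $\varepsilon$ for all $I$ takes $\Theta\big((\kappa/\varepsilon)^{2/(2r-1)}\big)$ evaluations. Under the assumption of [2], this is $\Theta\big((\kappa/\varepsilon)^{2/3}\big)$. By part 3, even a small constant total error requires $\Omega(\ln\tau)$ evaluations.

## 4 Conclusion

For size-based utilities, DU-Shapley can misallocate a fixed share of the gain however many owners take part. Keeping the law of the coalition sizes exact and interpolating the learning curve removes this error. The resulting proxy is rate-optimal among deterministic methods, and its budget need not grow with the number of owners.

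**Limitations.** The lower bounds do not cover randomized methods. They match the upper bounds for bounded $\tau$ and $m\le I/12$; we do not claim that the joint dependence on $m$ and $\tau$ is optimal. As in (1), evaluations are exact, and the heterogeneous linear regression use-case of [2] is not covered. We have not optimized the constants or run experiments.

## Appendix A. Missing Proofs

We use two classical facts.

- *Hoeffding's comparison* [3, Theorem 4]. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.
- *Chernoff's bound* (see [7]). If $V$ is a sum of independent variables with values in $[0,X]$, then $\mathbb P(V\le\mathbb EV/2)\le e^{-\mathbb EV/(8X)}$.

### A.1 Proofs of Theorem 1 and Proposition 2

Drop the index $-i$. Put $G(x)=w(x+n_i)-w(x)$ and

$$\mathcal R_k=G(V_k)-G(k\mu)-G'(k\mu)(V_k-k\mu).$$

Since $\mathbb EV_k=k\mu$,

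$$\varphi_i(w)-\psi_i=\frac1I\sum_{k=1}^{I-1}\mathbb E\mathcal R_k.\tag{2}$$

**Proof of Theorem 1.** Let $\kappa=\kappa_2(w)$, $\gamma=\sigma^2/\mu^2$ and $y_k=V_k/(k\mu)$. Then $\mathbb E(y_k-1)^2\le\gamma/k$. Assumption H$_2$ gives $|G''(x)|\le2\kappa/x^2$ and $|G'(x)|\le\kappa n_i/x^2$. The first bound is the one used in [2]. The second yields a summable series, in the spirit of the first-order analysis of [14].

On the event $\{y_k\ge1/2\}$, these bounds give $|\mathcal R_k|\le4\kappa(y_k-1)^2$ and $|\mathcal R_k|\le8\kappa n_i|y_k-1|/(k\mu)$. Hence

$$\sum_{k=1}^{I-1}\mathbb E\big[|\mathcal R_k|;\,y_k\ge\tfrac12\big]\le\kappa\gamma\sum_{k=1}^{I-1}\min\Big\{\frac4k,\frac{8n_i}{\sigma k^{3/2}}\Big\}\le C\kappa\gamma\ln\Big(I\wedge\Big(2+\frac{n_i^2}{\sigma^2}\Big)\Big),$$

where we split the sum at $k=2+n_i^2/\sigma^2$. On the event $\{y_k<1/2\}$, Taylor's formula gives

$$|\mathcal R_k|\le\int_{V_k}^{k\mu}(x-V_k)\frac{2\kappa}{x^2}\,dx\le2\kappa\ln\frac{\mu}{a_{-i}}.$$

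It remains to show that $\sum_k\mathbb P(y_k<1/2)\le C\gamma$. For a uniformly chosen $j\neq i$, the variable $1-n_j/\mu$ is centered, is at most $1$, and has variance $\gamma$. Its moment generating function at $\theta>0$ is therefore at most $\exp(\gamma(e^\theta-1-\theta))$. By Hoeffding's comparison,

$$\mathbb P(y_k<1/2)\le\exp\big(-k[\theta/2-\gamma(e^\theta-1-\theta)]\big).$$

If $\gamma\ge1/100$, take $\theta=1/(4+4\gamma)$. The bracket is at least $\theta/4$, so the sum is at most $16(1+\gamma)\le C\gamma$. If $\gamma<1/100$, take $\theta=\ln(1/\gamma)$. The $k$-th term is at most $(e\sqrt\gamma)^k$, and these bounds sum to at most $C\gamma$ over $k\ge2$. The term $k=1$ is at most $4\gamma$ by Chebyshev's inequality. ∎

**Proof of Proposition 2.** Here $G''(x)=2(1+x)^{-3}-2(1+x+n_i)^{-3}>0$, so every term of (2) is non-negative. On $[1,2]$ we have $G''\ge2(3^{-3}-4^{-3})>1/25$. Also $\sigma^2=\frac I2(\frac I2-1)/(I-1)^2\ge2/9$. Hence $\mathbb E\mathcal R_1\ge\frac12\cdot\frac1{25}\cdot\frac29=\frac1{225}$. Finally, $\sum_i\varphi_i(w)=w(N)<1$. ∎

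### A.2 Technical lemmata

For $t\in(0,1)$, let $B_1,\dots,B_I$ be independent Bernoulli$(t)$ variables. Put $Y_t=\sum_jn_jB_j$ and $Y_t^{-j}=Y_t-n_jB_j$, and define

$$\Delta_j(t,f)=\mathbb E\big[f(Y_t^{-j}+n_j)-f(Y_t^{-j})\big]=\frac{\mathbb E[f(Y_t)(B_j-t)]}{t(1-t)}.$$

Owen's formulas [10] read

$$\varphi_j(f)=\int_0^1\Delta_j(t,f)\,dt,\qquad \frac{d}{dt}\mathbb Ef(Y_t)=\sum_j\Delta_j(t,f).$$

Throughout, $s_1,\dots,s_I$ are arbitrary numbers in $[-1,1]$.

**Lemma 1.**

(a) *$\|\varphi(f)\|_1\le\pi\sqrt I\,\|f\|_\infty$. Also, $\|\varphi(f)\|_1$ is at most the total variation of $f$ on $[0,N]$.*

(b) *Let $0<\delta\le X$, and let $\mathcal B$ be a set of players of size at least $\delta$. If $|f_t|\le\omega_X$ on $[0,N]$ for every $t$, then*
$$\int_0^1\Big|\sum_{j\in\mathcal B}s_j\Delta_j(t,f_t)\Big|dt\le C\sqrt{X/\delta}.$$

(c) *If $b\le X\le N$ and $|f|\le\omega_X$ on $[0,N]$, then $\|\varphi(f)\|_\infty\le CX/N$.*

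**Proof.** For any set $\mathcal B$ of $J$ players, the Cauchy–Schwarz inequality gives

$$\Big|\sum_{j\in\mathcal B}s_j\Delta_j(t,f)\Big|\le\sqrt{\frac{J}{t(1-t)}}\,\big(\mathbb E|f(Y_t)|^2\big)^{1/2}.\tag{3}$$

Integrating proves the first claim of (a). For the second, along any ordering of the players, the absolute marginal contributions sum to at most the total variation.

Next, let $V$ be a sum of independent variables with values in $[0,X]$. Splitting on the event $\{V\le\mathbb EV/2\}$ and using Chernoff's bound gives

$$\mathbb E\,\omega_X(V)^k\le C\,\omega_X(\mathbb EV)^k\qquad(k=1,2).\tag{4}$$

For (b), apply (3), and then (4) with $V=\delta\sum_{j\in\mathcal B}B_j\le Y_t$. With $R=X/\delta$, the integral is at most

$$C\int_0^1\sqrt{\frac J{t(1-t)}}\Big(1+\frac{Jt}{R}\Big)^{-2}dt .$$

The part $t\le1/2$ is at most $C\sqrt R$, by the substitution $y=Jt/R$. The part $t\ge1/2$ is at most $C\sqrt J(1+J/(2R))^{-2}\le C\sqrt R$.

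For (c), inequality (4) gives $|\Delta_i(t,f)|\le2\mathbb E\,\omega_X(Y_t^{-i})\le C\omega_X(t(N-n_i))$. If $n_i\le N/2$, this integrates to at most $CX/N$. Otherwise $X/N>1/2$, and the trivial bound $|\varphi_i(f)|\le2$ suffices. ∎

Call $f$ *$\lambda$-band-limited* if $f(x)=\int_{-\lambda}^{\lambda}e^{\mathrm i\xi x}\nu(d\xi)$ for a finite complex measure $\nu$. Put

$$[f]_\lambda(x)=\sup_{j\ge0}\lambda^{-j}|f^{(j)}(x)|.$$

Let $H(z)=\sum_jH_jz^j$ be holomorphic and bounded on $\{|z|<2\lambda\}$, and define

$$H(D)f(x)=\int H(\mathrm i\xi)e^{\mathrm i\xi x}\nu(d\xi)=\sum_jH_jf^{(j)}(x).$$

Cauchy's estimate $|H_j|\le(2\lambda)^{-j}\sup|H|$ gives

$$|H(D)f(x)|\le2\sup|H|\cdot[f]_\lambda(x).\tag{5}$$

The next lemma is the main step. Its proof rewrites the weighted contributions of the small players as a derivative in $t$, minus contributions of the large players.

**Lemma 2.** *Let $f$ be real and $\lambda$-band-limited.*

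(a) *If $\lambda X\ge1/100$ and $[f]_\lambda\le\omega_X$ on $[0,N]$, then $\|\varphi(f)\|_1\le C\sqrt{\lambda X}$.*

(b) *If $\lambda=1/(100b)$, then for every $i$,*
$$|\varphi_i(f)|\le C\frac{n_i}{N}\Big([f]_\lambda(0)+[f]_\lambda(N)+(b/N)^r\sup_{[0,N]}[f]_\lambda\Big).$$

**Proof.** Put $\delta=1/(100\lambda)$, let $\mathcal A=\{j:n_j\le\delta\}$, and let $\mathcal B$ be its complement. If $\mathcal A$ is empty, (a) follows from Lemma 1(b). So assume that $\mathcal A$ is not empty.

*Step 1: a bounded symbol.* On the complex domain $|z|<2\lambda$, $|v|<4\lambda$, define for $j\in\mathcal A$

$$\alpha_j(z)=\frac{e^{n_jz}-1}{z},\qquad \ell_j(z,v)=\frac{\alpha_j(z)}{1+v\alpha_j(z)},$$

and set

$$\ell=\sum_{j\in\mathcal A}\ell_j,\qquad \rho=\frac1\ell\sum_{j\in\mathcal A}s_j\ell_j .$$

Since $|n_jz|\le0.02$ and $|n_jv|\le0.04$, we have $|\alpha_j/n_j-1|\le0.02$ and $|\ell_j/n_j-1|\le1/2$. Hence $|\ell|\ge n_{\mathcal A}/2$, and $\rho$ is holomorphic with

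$$|\rho|\le\frac{3}{n_{\mathcal A}}\sum_{j\in\mathcal A}|s_j|n_j\le3.\tag{6}$$

By Cauchy's estimate, $|z\,\partial_v\rho|\le3$ when $|v|<2\lambda$.

*Step 2: an identity for exponentials.* Let $E_z(x)=e^{zx}$ and $\Gamma(t)=\mathbb EE_z(Y_t)=\prod_j(1+t(e^{n_jz}-1))$. For $j\in\mathcal A$ we have $\Delta_j(t,E_z)=z\,\ell_j(z,tz)\Gamma(t)$. Since $\Gamma'=\sum_j\Delta_j(t,E_z)$, it follows that

$$\sum_{j\in\mathcal A}s_j\Delta_j(t,E_z)=\rho(z,tz)\Big(\Gamma'(t)-\sum_{j\in\mathcal B}\Delta_j(t,E_z)\Big).\tag{7}$$

Integration by parts gives

$$\int_0^1\rho(z,tz)\Gamma'(t)\,dt=\rho(z,z)e^{zN}-\rho(z,0)-\int_0^1z\,\partial_v\rho(z,tz)\Gamma(t)\,dt.\tag{8}$$

*Step 3: proof of (a).* Let $f_t$ and $\dot f_t$ be $H(D)f$ for $H(z)=\rho(z,tz)$ and $H(z)=z\,\partial_v\rho(z,tz)$, respectively. By (5), both are bounded by $6\omega_X$ on $[0,N]$. Put $z=\mathrm i\xi$ in (7) and (8), and integrate against $\nu$. This yields

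$$\sum_js_j\varphi_j(f)=f_1(N)-f_0(0)-\int_0^1\mathbb E\dot f_t(Y_t)\,dt+\int_0^1\sum_{j\in\mathcal B}\big(s_j\Delta_j(t,f)-\Delta_j(t,f_t)\big)dt .$$

The first three terms are each at most $6$ in absolute value. The last is at most $C\sqrt{X/\delta}$ by Lemma 1(b). Since $X/\delta=100\lambda X\ge1$, maximizing over $s$ proves (a).

*Step 4: proof of (b).* Now $\mathcal B$ is empty, so $\Gamma'=z\,\ell(z,tz)\Gamma$ and $|\ell|\ge N/2$. Take $s_i=1$ and $s_j=0$ for $j\ne i$. Define $\rho_0=\rho$ and $\rho_{k+1}=-\partial_v\rho_k/\ell$. Then $-z\,\partial_v\rho_k\,\Gamma=\rho_{k+1}\Gamma'$ at $v=tz$, so (8) can be iterated:

$$\varphi_i(E_z)=\sum_{k=0}^{r}\big(\rho_k(z,z)e^{zN}-\rho_k(z,0)\big)-\int_0^1z\,\partial_v\rho_r(z,tz)\Gamma(t)\,dt .$$

Start from (6) and apply Cauchy's estimate, shrinking the radius in $v$ by $\lambda/(r+1)$ at each step. For $k\le r$ this gives

$$|\rho_k|\le C\frac{n_i}N(\lambda N)^{-k}\quad(|v|<3\lambda),\qquad |z\,\partial_v\rho_r|\le C\frac{n_i}N(\lambda N)^{-r}\quad(|v|<2\lambda).$$

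Integrate the identity against $\nu$ and apply (5). Since $(\lambda N)^{-1}=100b/N\le100$, (b) follows. ∎

To apply Lemma 2 we split functions into frequency bands. Call a real Schwartz function $k$ a *kernel* if its Fourier transform $\hat k$ is supported in $[-1/2,1/2]$, and write $k_\lambda(x)=\lambda k(\lambda x)$. Fix a kernel $\theta$ with $\hat\theta=1$ on $[-1/4,1/4]$, so that $\int\theta=1$. The transform of $\theta-\theta_{1/2}$ vanishes near $0$. Hence, for $d\in\{1,r\}$, the function $\theta-\theta_{1/2}$ is the $d$-th derivative of a kernel $\vartheta^{[d]}$.

**Lemma 3.**

(a) *Let $f$ have compact support and a Lipschitz derivative of order $d-1$, where $d\in\{1,r\}$. For every $\lambda_0>0$, with uniform convergence,*
$$f=f*\theta_{\lambda_0}+\sum_{\lambda\in\{2\lambda_0,4\lambda_0,\dots\}}\lambda^{-d}f^{(d)}*\vartheta^{[d]}_\lambda .\tag{9}$$

(b) *Let $k\in\{\theta,\vartheta^{[1]},\vartheta^{[r]}\}$, and let $F$ be bounded, measurable and compactly supported. Then $F*k_\lambda$ is $\lambda$-band-limited and*
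$$[F*k_\lambda]_\lambda(x)\le C\int|F(x-y)|\,\lambda(1+\lambda|y|)^{-r-4}dy.\tag{10}$$
*In particular, if $|F|\le\omega_X$ and $\lambda X\ge1/100$, then $[F*k_\lambda]_\lambda\le C\omega_X$.*

**Proof.** The term of index $\lambda$ in (9) equals $f*(\theta_\lambda-\theta_{\lambda/2})$. The series telescopes, and $f*\theta_\lambda\to f$ uniformly. This proves (a).

For (b), Fourier inversion shows that $F*k_\lambda$ is $\lambda$-band-limited. The derivatives of $\xi^j\hat k(\xi)$ up to order $r+4$ are bounded uniformly in $j$, because $|\xi|\le1/2$ on the support. Hence $|k^{(j)}(y)|\le C(1+|y|)^{-r-4}$ for all $j$, which gives (10). The last claim follows from $\omega_X(x-y)\le\omega_X(x)(1+|y|/X)^2$. ∎

### A.3 Proofs of Propositions 3 and 4

**Proof of Proposition 3.** Assume $f\ne0$ and put $\lambda_0=\|f'\|_\infty/\|f\|_\infty$. Since $f(0)=0$, we have $\lambda_0X\ge1$. Moreover $|f|\le4\|f\|_\infty\omega_X$ and $|f'|\le4\|f'\|_\infty\omega_X$. Use (9) with $d=1$, and apply Lemmas 3(b) and 2(a) to each term:

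$$\|\varphi(f)\|_1\le C\|f\|_\infty\sqrt{\lambda_0X}+C\sum_{l\ge1}\|f'\|_\infty\sqrt{\frac{X}{2^l\lambda_0}}\le C\sqrt{X\|f\|_\infty\|f'\|_\infty}.\qquad∎$$

**Proof of Proposition 4.** Extend $g$ by zero. By the boundary conditions, $g^{(r-1)}$ is Lipschitz on $\mathbb R$. Use (9) with $d=r$ and $\lambda_0=1/(100b)$.

*High frequencies.* Write $g^{(r)}=F_1+F_2$, with both parts supported in $[0,N]$, $|F_1|\le M\omega_X$ and $|F_2|\le4M(X/N)\omega_N$. By Lemmas 3(b) and 2(a), the Shapley value of the term of index $\lambda$ has $\ell_1$ norm at most

$$CM\lambda^{-r}\Big(\sqrt{\lambda X}+\frac XN\sqrt{\lambda N}\Big)\le CM\lambda^{-r}\sqrt{\lambda X}.$$

By Lemmas 3(b) and 1(c), its $\ell_\infty$ norm is at most $CM\lambda^{-r}X/N$. Summing over $\lambda$ gives $CMb^r\sqrt{X/b}$ and $CMb^rX/N$, respectively.

*Low frequencies.* Let $f=g*\theta_{\lambda_0}$. Since $|g^{(r)}|\le2M$, Taylor's formula gives $|g(x)|\le2M\min\{|x|,|x-N|,N\}^r$ on $\mathbb R$. By (10),

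$$[f]_{\lambda_0}(0)+[f]_{\lambda_0}(N)\le CMb^r,\qquad \sup\,[f]_{\lambda_0}\le CMN^r .$$

Lemma 2(b) gives $|\varphi_i(f)|\le CMb^rn_i/N$. This is within both claimed bounds, because $\sum_in_i=N$ and $n_i\le b\le X$. ∎

### A.4 Proof of Theorem 6

Write $\kappa=\kappa_r(w)$, and note that $T/N=1\wedge(Kb/N)$.

**Step 1: the panels.** For $x>a$ we have $\eta(x)/x\le K^{-1+1/(4r)}\le K^{-1/2}\le1/(2r)$. So a panel with right end $x$ lies in $[x/2,x]$. This also holds for the extra panel, which is used only when $N>Kb$. On a panel with right end $x$, step $d$ and interpolant $\Pi$, Rolle's theorem gives the standard interpolation bounds (see [12])

$$|(w-\Pi)^{(j)}|\le C\kappa\,x^{-r}d^{\,r-j}\qquad(0\le j\le r).\tag{11}$$

**Step 2: the number of evaluations.** A panel laid in item 1 of Definition 5 has length at least $\eta(x)/2$, so $\int dy/\eta(y)\ge1/2$ over it. Each new non-zero integer $y$ evaluated in item 2 has $\eta(y)<1$, so the same holds over $[y-1/2,y]$. The number of evaluations is therefore at most

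$$C+C\int_0^T\frac{dy}{\eta(y)}=C+CK\Big(4r+\ln\frac T{X_*}\Big)\le CKL .$$

**Step 3: decomposition of the residual.** Let $U$ be the union of the panels of item 1. If $T=N$, set $e_1=(w-h)\mathbf 1_U$ and $e_2=g=0$.

If $T<N$, fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Put $\chi_y(x)=\chi((x-y)/b)$ and, on $[0,N]$,

$$e_1=(w-h)(1-\chi_T)\mathbf 1_U,\qquad e_2=(w-q)\chi_N,\qquad F=(w-p)\chi_T-e_2,\qquad g=F-P .$$

Here $h=p$ on $[T-b,N]$. In both cases, $h=w$ at every coalition size not covered by $U\cup(T,N]$. Hence $w-\tilde w=e_1+e_2+g$ at every coalition size, and

$$\varphi(w)-\hat\varphi=\varphi(e_1)+\varphi(e_2)+\varphi(g).$$

**Step 4: the term $e_1$.** For $X\in\{T,T/2,T/4,\dots\}$, let $e_X$ equal $e_1$ on the panels of item 1 whose right end is in $(X/2,X]$, and $0$ elsewhere. Only values $X>a$ occur. Since $e_1$ vanishes at the ends of every panel, $e_X$ is Lipschitz on $\mathbb R$ and $e_1=\sum_Xe_X$. By (11),

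$$\|e_X\|_\infty\le C\kappa\Big(\frac{\eta(X)}X\Big)^r,\qquad \|e_X'\|_\infty\le\frac{C\kappa}{X}\Big(\frac{\eta(X)}X\Big)^{r-1}.$$

The factor $1-\chi_T$ does not affect these bounds. It varies only on the first panel, whose step is $b$, and its slope is at most $C/b$.

*Scales $X\le X_*$.* Here $\|e_X\|_\infty\le C\kappa K^{-r}(X_*/X)^{1/4}$. Lemma 1(b) with $\delta=a$ gives $\|\varphi(e_X)\|_1\le C\sqrt{X/a}\,\|e_X\|_\infty$. A marginal contribution vanishes when there are more than $X/a$ predecessors, so $\|\varphi(e_X)\|_\infty\le4X\|e_X\|_\infty/(aI)$. Both series are geometric. These scales therefore contribute at most

$$C\kappa K^{-r}\sqrt{K\wedge I}\ \text{ in }\ell_1,\qquad C\kappa K^{-r}\frac{K\wedge I}{I}\le C\kappa K^{-r}\frac TN\ \text{ in }\ell_\infty,$$

where we used $1/I\le b/N$.

*Scales $X>X_*$.* There are at most $1+\log_2\tau$ of them, and $\eta(X)/X=1/K$. Proposition 3 gives $\|\varphi(e_X)\|_1\le C\kappa K^{-r}\sqrt K$, and Lemma 1(a) gives $\|\varphi(e_X)\|_1\le C\kappa K^{-r}\sqrt I$. So these scales contribute at most $C\kappa LK^{-r}\sqrt{K\wedge I}$ in $\ell_1$. Their sum is bounded pointwise by $C\kappa K^{-r}\omega_T$. By Lemma 1(c), it contributes at most $C\kappa K^{-r}T/N$ in $\ell_\infty$.

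This proves the theorem when $T=N$. From now on $T=Kb<N$, and hence $K<I$.

**Step 5: the term $e_2$.** By (11), the total variation of $e_2$ on $[0,N]$ is at most $C\kappa(b/N)^r$. By Lemma 1(a) and $b/N<1/K$,

$$\|\varphi(e_2)\|_\infty\le\|\varphi(e_2)\|_1\le C\kappa K^{-r}T/N .$$

**Step 6: the term $g$.** The function $F$ is $C^r$ on $[0,N]$ and vanishes on $[0,T-b]\supset[0,T/2]$. Leibniz's rule, (11) and $p^{(r)}=q^{(r)}=0$ give $|F^{(r)}(x)|\le C\kappa x^{-r}$ on $[T/2,N]$. As $r\ge2$,

$$|F^{(r)}|\le C\kappa T^{-r}\omega_T,\qquad \int_0^N|F^{(r)}|\le C\kappa T^{1-r}.$$

By Taylor's formula at $0$, we get $|F^{(j)}(N)|\le C\kappa T^{1-r}N^{r-1-j}$ for $j<r$.

At $N$, both cutoffs equal $1$ and all their derivatives vanish. So $F^{(j)}(N)=(q-p)^{(j)}(N)=P^{(j)}(N)$ for $j<r$. It follows that $g^{(j)}(0)=g^{(j)}(N)=0$ for $j<r$. Rescaling the Hermite interpolation problem that defines $P$ to $[0,1]$ gives

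$$\sup_{[0,N]}|P^{(r)}|\le C\sum_{j<r}N^{j-r}|F^{(j)}(N)|\le C\kappa T^{-r}\,\frac TN .$$

Proposition 4 thus applies with $X=T$ and $M=C\kappa T^{-r}$. It gives $\|\varphi(g)\|_1\le C\kappa K^{-r}\sqrt K$ and $\|\varphi(g)\|_\infty\le C\kappa K^{-r}T/N$. Adding Steps 4, 5 and 6 completes the proof. ∎

### A.5 Proof of Theorem 8

In each part we fix the sizes and a finite family of smooth, compactly supported functions $f$ with $\kappa_r(f)\le\kappa$. Choose $\Lambda$ larger than all their Lipschitz constants, and run the method on $w_0(x)=\Lambda x$. Suppose that some $f$ in the family vanishes at all the evaluated points. Then $w_0\pm f\in\mathcal W_r(\kappa)$, and the method returns the same output on both. Their Shapley values differ by $2\varphi(f)$. So, in any norm, the error on one of them is at least $\|\varphi(f)\|$.

**Part 1.** Choose $s_j\in\{-1,0,1\}$ with sum zero and at most one zero entry. Let $Q=\lceil150\sqrt m\rceil$ and $n_j=Q+s_j$. Fix a smooth function $\Phi$ supported in $(-1/2,1/2)$, with $|\Phi|\le1$ and $\Phi(y)=y$ on $[-1/4,1/4]$.

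Among the $2m$ disjoint intervals $((k-\frac12)Q,(k+\frac12)Q)$ with $m<k\le3m$, at least $m$ contain no evaluated point. Let $\mathcal K$ index $m$ of them, and set

$$f(x)=\epsilon\sum_{k\in\mathcal K}\Phi(x/Q-k),\qquad \epsilon=c\kappa m^{-r}.$$

The support of $f$ lies in $(0,4mQ)$, so $\kappa_r(f)\le(4m)^r\epsilon\|\Phi^{(r)}\|_\infty\le\kappa$ for small $c$.

Let $Z_k$ be the sum of the $s_j$ over a uniformly random set of $k$ players. For $|S|=k$, the coefficient of $f(n_S)$ in $\varphi_j(f)$ is $\binom Ik^{-1}/k$ if $j\in S$, and $-\binom Ik^{-1}/(I-k)$ otherwise. Hence (compare [4, Lemma 1])

$$\sum_js_j\varphi_j(f)=\sum_{k=1}^{I-1}\frac{I}{k(I-k)}\,\mathbb E\big[Z_kf(kQ+Z_k)\big].$$

The terms with $k>6m$ vanish, since then $k(Q-1)>4mQ$. For $k\le6m\le I/2$, the weight is at most $2/k$. For every real $Z$,

$$\Big|f(kQ+Z)-\epsilon\,\mathbf 1_{k\in\mathcal K}\frac ZQ\Big|\le80\,\epsilon\,\frac{|Z|^3}{Q^3}.$$

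Indeed, the left side is zero if $|Z|\le Q/4$, and at most $\epsilon(1+|Z|/Q)$ otherwise.

The variance formula for sampling without replacement gives $\mathbb EZ_k^2=\frac{k(I-k)}{I(I-1)}\sum_js_j^2\ge k(I-k)/I$. Hoeffding's comparison gives $\mathbb EZ_k^4\le3k^2$. Therefore

$$\|\varphi(f)\|_1\ge\frac{\epsilon m}{Q}-\frac{480\,\epsilon}{Q^3}\sum_{k\le6m}k\ge\frac{\epsilon m}Q\Big(1-\frac{10080\,m}{Q^2}\Big)\ge\frac{\epsilon m}{2Q}\ge c\kappa\,m^{1/2-r}.$$

**Part 2.** Let $n_1=3$ and $n_j=2$ for $j\ge2$. Fix a smooth $\Phi$ supported in $(-1,1)$ with $\Phi(0)=1$. Choose a set $\mathcal K$ of $m$ integers $k\in(m,3m]$ for which $(2k+2,2k+4)$ contains no evaluated point. Put $f(x)=\epsilon\sum_{k\in\mathcal K}\Phi(x-2k-3)$ with $\epsilon=c\kappa m^{-r}$. Again $\kappa_r(f)\le\kappa$ for small $c$. Since $f$ vanishes at even integers,

$$\varphi_1(f)=\frac1I\sum_{k=0}^{I-1}f(2k+3)=\frac{\epsilon m}I=\frac{c\kappa\,m^{1-r}}{I}.$$

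**Part 3.** For $l=1,\dots,m+2$, let class $l$ consist of $2^{m+2-l}$ players of size $18^l$. For some $l\le m+1$, the interval $(18^l/2,\,4\cdot18^l)$ contains no evaluated point. Fix a smooth $\Phi\ge0$ supported in $(1/2,4)$ and equal to $1$ on $[1,2]$. Put $f(x)=\epsilon\,\Phi(x/18^l)$ with $\epsilon=c\kappa$, so that $\kappa_r(f)\le\kappa$ for small $c$.

Call a player *large* if its class is above $l$. There are $J=2^{m+2-l}-1\ge1$ large players, and $J+1$ players in class $l$. In a uniformly random ordering, let $V$ be the total size that precedes the first large player. Since $f$ vanishes on every coalition that contains a large player, the Shapley values of the large players sum to $-\mathbb Ef(V)$.

Exactly one player of class $l$ precedes the first large player with probability $\frac{J+1}{2J+1}\cdot\frac12\ge\frac14$. The lower classes contribute to $V$ an expected size of

$$\sum_{l'<l}\frac{2^{m+2-l'}18^{l'}}{J+1}\le18^l\sum_{d\ge1}9^{-d}=\frac{18^l}8 .$$

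By Markov's inequality, $V\in[18^l,2\cdot18^l]$ with probability at least $\frac14-\frac18$. Hence $\|\varphi(f)\|_1\ge\epsilon/8$. ∎
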